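# Convergence and stagnation of primal-dual gap adaptivity for the Monge–Kantorovich problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartels and Schön proposed to refine finite element meshes for the Monge–Kantorovich problem according to the local primal-dual gap, with the flux cost regularized by an exponent $1+\varepsilon$. We determine when this method converges. Suppose that the discrete problems are solved exactly, that elements are selected by bulk or maximum marking and bisected, and that $\varepsilon=\varepsilon(N)$ decreases to zero with the number $N$ of nodes. Then the gap tends to zero for all polygons, initial meshes, and square integrable data if and only if $\varepsilon(N)\log N$ is unbounded. This condition is also sufficient in three dimensions. For no such choice of $\varepsilon$ is the gap of order $(\log N)^{-2}$ for all planar problems. The original planar choice $\varepsilon=1/N$ can leave both the primal and the dual cost bounded away from the optimum, also with mass lumping.

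**Mathematics Subject Classification.** 65N12, 65N50, 65K10, 49M29.

**Keywords and phrases.** Optimal transport, adaptive mesh refinement, primal-dual gap, convergence, lower bounds.

## 1. Introduction

### 1.1. Primal-dual gap refinement

For a density $f$ with vanishing mean on a domain $\Omega\subset\mathbb R^d$, the Monge–Kantorovich problem asks for the maximal value $K^*$ of
$$K(\phi)=\int_\Omega f\phi\,dx\quad\text{subject to }|\nabla\phi|\le1 .$$
Its dual minimizes $D(p)=\int_\Omega|p|\,dx$ among fluxes with $-\operatorname{div}p=f$ and vanishing normal trace, cf. [1, 5]. Every feasible pair satisfies
$$[K^*-K(\phi)]+[D(p)-K^*]=\int_\Omega|p|-p\cdot\nabla\phi\,dx,\tag{1.1}$$
and the integrand is nonnegative.

Bartels and Schön [5] compute a Lagrange approximation of $\phi$ and, separately, a Raviart–Thomas approximation of $p$. They refine the elements that contribute most to (1.1). In the dual problem they replace $|p|$ by $|p|^{1+\varepsilon}/(1+\varepsilon)$, with $\varepsilon=N^{-2/d}$ on a mesh with $N$ nodes. They report experimental rates $N^{-2/d}$ for $d=2$ and prove that the costs converge *if* the estimator tends to zero [5, Prop. 5.1]. Their consistency estimates concern meshes whose maximal size vanishes, which the adaptive loop does not guarantee. We investigate whether the hypothesis on the estimator can be removed.

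### 1.2. Convergence of adaptive methods

Gap estimators for convex problems were developed in [12] and drive adaptive methods for nonsmooth problems in [2, 4]. General convergence theorems for adaptive methods [9, 11, 13] require local efficiency, a localized bound for the residual, or a reduction property of the estimator. For linear elliptic equations, estimators based on equilibrated fluxes are treated through their local equivalence with residual estimators, cf. [8]. No such property is available for (1.1).

Bartels and Kaltenbach [3, Sect. 1.10], who work with reconstructed fluxes, list the optimal convergence of gap-driven refinement as an open problem. We know of neither a convergence theorem nor a counterexample for the method of [5]. Our positive result uses the decomposition of the limiting mesh from [11].

### 1.3. Stagnation

The integrand in (1.1) vanishes wherever the discrete flux does. A coarse element can therefore spoil the approximation globally while its own indicator is zero. We give planar examples in which such elements are never refined, for all polynomial degrees $k,m\ge1$ of the two spaces.

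Without regularization, there is one fixed density on a square with a hole for which the method stagnates from *every* bisection refinement of a uniform initial mesh, although the computed flux is exact. On a square, the method can return the same nonoptimal flux in every step. With $\varepsilon=1/N$, both costs can stagnate. This happens on the nonconvex domain used in [5], for arbitrarily fine quasi-uniform initial meshes and data depending on these meshes.

### 1.4. A threshold for the regularization

Regularization sends a flux of size about $e^{-c/\varepsilon}$ through the neglected elements. They are detected only if this flux exceeds the marking threshold, which is algebraic in $N$. We turn this heuristic into an exact criterion. For exactly solved discrete problems, standard marking, and a nonincreasing null sequence $\varepsilon(N)$, the method converges for all planar problems with $f\in L^2(\Omega)$ if and only if
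$$\sup_N\ \varepsilon(N)\log N=\infty.\tag{1.2}$$
The condition is also sufficient for $d=3$. The sufficiency proof requires neither regularity of solutions nor a fine initial mesh.

Since the regularization can cause an error of order $\varepsilon^2$, no choice of $\varepsilon(N)$ guarantees even the rate $(\log N)^{-2}$. These are worst-case statements. The data in our examples are aligned with the initial mesh, and we do not claim that stagnation is generic or that it occurs in the experiments of [5].

### 1.5. Outline

Section 2 specifies the algorithm and provides a family of exact solutions. Sections 3 and 4 contain the examples of stagnation without and with regularization. Section 5 proves convergence under (1.2). Section 6 establishes the logarithmic lower bound and states the complete characterization.

## 2. Preliminaries

### 2.1. Finite element spaces

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, connected, polyhedral Lipschitz domain with intrinsic diameter $d_\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_s$ for the norm of $L^s(\Omega)$. The density $f\in L^2(\Omega)$ has vanishing mean, and
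$$\mathcal K=\{\phi\in W^{1,\infty}(\Omega):|\nabla\phi|\le1\}.$$

We fix degrees $k,m\ge1$; the choice in [5] is $k=m=1$. On a conforming triangulation $\mathcal T_\ell$ with $N_\ell$ nodes, $X_\ell$ is the space of continuous, elementwise polynomial functions of degree $k$. The Raviart–Thomas space $V_\ell$ has shape functions $P_m^d+xP_m$ and vanishing normal traces on $\partial\Omega$. With the elementwise $L^2$ projection $f_\ell$ of $f$ onto $P_m$ we set
$$\mathcal A_\ell=\{p\in V_\ell:-\operatorname{div}p=f_\ell\}.$$
We use three standard facts for shape regular meshes, cf. [7].

- **(V1)** $V_\ell$ contains all elementwise affine fields whose normal components are continuous and vanish on $\partial\Omega$.
- **(V2)** For every elementwise $P_m$ function $g$ with vanishing mean there is $q\in V_\ell$ with $-\operatorname{div}q=g$ and $\|q\|\le c\|g\|$.
- **(V3)** The canonical interpolant $I_\ell q\in V_\ell$ of a divergence-free field $q\in C_c^\infty(\Omega;\mathbb R^d)$ is divergence-free. On every element $T$, with diameter $h_T$, it satisfies $\int_T(I_\ell q-q)\,dx=0$ and $|I_\ell q-q|\le ch_T\|\nabla q\|_\infty$.

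### 2.2. Bisection

We use newest vertex bisection. An *initial triangulation* $\mathcal T_0$ is any conforming refinement of a triangulation that satisfies the matching condition of [14]. The mesh $\mathcal T_{\ell+1}$ is the coarsest conforming refinement of $\mathcal T_\ell$ in which all elements of a marked set $\mathcal M_\ell$ are bisected. These meshes are uniformly shape regular, and the closure estimate of [6, 14] gives
$$N_\ell\le c\Big(1+\sum_{j<\ell}\#\mathcal M_j\Big),\qquad N_{\ell+1}\le cN_\ell .\tag{2.1}$$
In the planar examples we have $\#\mathcal T_\ell\le2N_\ell$ by Euler's formula.

A *grid triangulation* of a planar domain arises from a tensor product grid by cutting every rectangle along a diagonal, which serves as refinement edge. It satisfies the matching condition. For a grid of squares, all refinements consist of right isosceles triangles whose refinement edge is the hypotenuse.

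**Lemma 2.1** (Locality). *Let $\mathcal T_0$ be a refinement of a grid triangulation with square cells, and let $h$ be its maximal element diameter. An element that contains a point at distance at least $5h$ from all marked elements is never bisected.*

*Proof.* A triangle whose hypotenuse lies on the boundary is bisected alone. If it shares its hypotenuse with a neighbour, both are bisected together. Otherwise its hypotenuse is a leg of the neighbour, which is larger by the factor $\sqrt2$ and has to be bisected first. The triangles affected by one marked element thus form a chain whose diameters sum to at most $h(1+\sum_{j\ge0}2^{-j/2})<5h$. □

Bisection commutes with cellwise affine maps. For an arbitrary grid triangulation the lemma therefore applies if distances are counted in cells, and a distance of eight cells suffices.

### 2.3. The adaptive algorithm

A *regularization rule* is a nonincreasing function $\varepsilon:\mathbb N\to[0,1]$ with $\varepsilon(N)\to0$. We set $\varepsilon_\ell=\varepsilon(N_\ell)$ and
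$$D_\varepsilon(p)=\frac1{1+\varepsilon}\int_\Omega|p|^{1+\varepsilon}\,dx .$$

**Algorithm 2.2** (Gap-driven refinement). Choose $\mathcal T_0$, a regularization rule, and $\gamma\in(0,1)$. Set $\ell=0$.

1. Compute a maximizer $\phi_\ell\in X_\ell\cap\mathcal K$ of $(f_\ell,\phi)-\frac{\varepsilon_\ell}2\|\nabla\phi\|^2$ and a minimizer $p_\ell\in\mathcal A_\ell$ of $D_{\varepsilon_\ell}$.
2. Compute the indicators
$$\eta_\ell(T)=\int_T|p_\ell|-p_\ell\cdot\nabla\phi_\ell\,dx+2d_\Omega\int_T|f-f_\ell|\,dx$$
and their sum $\eta_\ell$. Stop if $\eta_\ell=0$.
3. Choose a nonempty set $\mathcal M_\ell\subset\mathcal T_\ell$ such that $t_\ell=\min_{T\in\mathcal M_\ell}\eta_\ell(T)$ satisfies
$$t_\ell\ge\gamma\,\eta_\ell/\#\mathcal T_\ell,\qquad \eta_\ell(T)\le t_\ell\quad\text{for all }T\in\mathcal T_\ell\setminus\mathcal M_\ell.\tag{2.2}$$
4. Refine, increase $\ell$, and return to step 1.

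The maximum strategy satisfies (2.2). So does the bulk criterion with parameter $\theta\in(0,1)$ if the minimal marked set is found by sorting; here $\gamma=1-\theta$.

We say that the algorithm *converges* if it stops or if $\eta_\ell\to0$. Integration by parts gives
$$\eta_\ell=D(p_\ell)-(f_\ell,\phi_\ell)+2d_\Omega\|f-f_\ell\|_1,\tag{2.3}$$
and $\eta_\ell$ bounds both $K^*-K(\phi_\ell)$ and $|D(p_\ell)-K^*|$. For $\varepsilon_\ell>0$, the field $\lambda_\ell=|p_\ell|^{\varepsilon_\ell-1}p_\ell$ satisfies
$$(\lambda_\ell,q)=0\quad\text{for all divergence-free }q\in V_\ell.\tag{2.4}$$
If the algorithm does not stop, then (1.2), the monotonicity of the rule, and $N_{\ell+1}\le cN_\ell$ imply
$$\sup_\ell\ \varepsilon_\ell\log N_\ell=\infty.\tag{2.5}$$

### 2.4. Exact solutions on a frame

For $R\ge2$ let $\Omega_R=(-R,R)^2\setminus[-1,1]^2$. Up to scaling, $\Omega_4$ is the domain of [5, Example 6.2]. The eight symmetries $Q$ of the square have the convex fundamental cell
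$$G=\{x:0<x_1<x_2,\ 1<x_2<R\}.$$
We call a function *odd* if $v\circ Q=(\det Q)v$ for all $Q$, and we extend vector fields from $G$ by $p(Qx)=(\det Q)Qp(x)$.

Let $z=(1,1)$ and $\Delta=\{(s,s):1\le s\le R\}$. The distance from $x\in\overline G$ to the two mirror segments in $\partial G$ is
$$\phi^*(x)=\min\{x_1,\operatorname{dist}(x,\Delta)\}.$$
Note that $\operatorname{dist}(x,\Delta)=|x-z|$ if $x_1+x_2\le2$.

Let $\mathcal K_z$ be the set of functions in $\mathcal K$ that are polynomials of degree at most $k$ on every element of $\mathcal T_0$ containing one of the corners $(\pm1,\pm1)$. The symmetric images of the edges ending in these corners divide a neighbourhood of $z$ into finitely many closed *sectors*.

**Lemma 2.3** (Odd data). *Let $f$ be odd, and nonnegative and piecewise constant on $G$. Let $Y$ be the support of $f|_G$.*

*(i) We have $K^*=8\int_Gf\phi^*\,dx$. An odd function in $\mathcal K$ is optimal if and only if it equals $\phi^*$ on $Y$.*

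*(ii) If one sector contains two different directions $(y-z)/|y-z|$ with $y\in Y$ and $\phi^*(y)=|y-z|$, then $\max_{\mathcal K_z}K<K^*$.*

*Proof.* For $\phi\in\mathcal K$, the function $\bar\phi=\frac18\sum_Q(\det Q)\,\phi\circ Q$ is odd, belongs to $\mathcal K$, and has the same cost. It vanishes on the mirror segments, so that $\bar\phi\le\phi^*$ on $\overline G$. Since the odd extension of $\phi^*$ belongs to $\mathcal K$, this proves (i).

The maximum in (ii) is attained by the Arzelà–Ascoli theorem. Suppose that $\phi\in\mathcal K_z$ is optimal. Then $\bar\phi(z)=0$ and $\bar\phi(y)=|y-z|$ for the two given points, so $\bar\phi$ has slope one along both segments $[z,y]$. On the sector, $\bar\phi$ is a polynomial near $z$. Its gradient at $z$ has length at most one and has scalar product one with two different unit vectors, which is impossible. □

## 3. Stagnation without regularization

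### 3.1. Arbitrarily fine initial meshes

The first example shows that neither a fine initial mesh nor an exact flux guarantees convergence.

**Theorem 3.1** (Primal stagnation). *Let $\Omega=\Omega_4$, and let $f$ be the odd function that equals on $G$ the characteristic function of*
$$S_+=\big([0,\tfrac12]\times[1,\tfrac54]\big)\cup\big([0,\tfrac{17}{32}]\times[\tfrac54,4]\big).$$
*Let $\mathcal T_0$ be any refinement of a grid triangulation with spacing $1/32$, and let $\varepsilon\equiv0$. Then Algorithm 2.2 yields*
$$D(p_\ell)=K^*\ \text{ for all }\ell,\qquad\sup_\ell K(\phi_\ell)<K^* .$$

*Proof.* The distances from $\Delta$ to the two rectangles are $1/2$ and $17/32$. They are attained only by the pairs $(z,y)$ and $(z,y')$ with $y=(\frac12,1)$ and $y'=(\frac{17}{32},\frac54)$, where we use $15^2+8^2=17^2$. Hence $\phi^*=x_1$ on $S_+$, and $y,y'$ are the only points of $S_+$ with $x_1=\operatorname{dist}(x,\Delta)$.

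Define $p^0=Fe_1$ on $G$ with $F(x)=\int_{x_1}^{x_2}f(s,x_2)\,ds$, and extend it by symmetry. By (V1) we have $p^0\in\mathcal A_\ell$, and $D(p^0)=8\int_Gfx_1\,dx=K^*$. Every $p_\ell$ is thus an optimal flux.

We claim that $p_\ell$ vanishes outside $S=\operatorname{supp}f$. On $\overline G$ set
$$u(x)=\max\Big\{0,\ \max_{w\in S_+}\big(w_1-|x-w|\big)\Big\}.$$
Then $u\le\phi^*$, with equality on $S_+$. By Lemma 2.3(i), the odd extension of $\min\{\phi^*,\max\{u,s\}\}$ is optimal for every $s>0$. It is constant on $\{u<s<\phi^*\}$, so (1.1) shows that $p_\ell=0$ there. Consequently $p_\ell=0$ on $\{u<\phi^*\}$.

If $u(x)=\phi^*(x)>0$, then $\phi^*(w)=|w-x|+\phi^*(x)$ for some $w\in S_+$. The point $x$ then lies on a shortest segment from $w$ to the mirror segments, and hence in $S_+\cup[z,y]\cup[z,y']$. This proves the claim on $G$, and the same argument applies to the other seven cells.

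The indicators vanish outside $S$, so only elements in $S$ are marked. The corners have distance at least $15/32>5\sqrt2/32$ from $S$. By Lemma 2.1 we have $\phi_\ell\in\mathcal K_z$ for all $\ell$. All edge directions are multiples of $\pi/4$, and both $y-z$ and $y'-z$ lie in the cone spanned by $(-1,0)$ and $(-1,1)$. Lemma 2.3(ii) completes the proof. □

### 3.2. Convex domains

Reentrant corners are not essential. In the next example the discrete flux overlooks a narrow shortcut.

**Theorem 3.2** (Dual stagnation). *Let $\Omega=(-2,2)^2$, $\varepsilon\equiv0$, and $n\ge8$. There are an initial triangulation into right isosceles triangles of diameter at most $\sqrt2/n$ and an elementwise constant density $f$ for which all $p_\ell$ equal one field $p^0$ with $D(p^0)>K^*$.*

*Proof.* Let $\delta=2^{-j}/n$, with $j$ to be chosen, and $a=1+\delta$. On $S=[-a,a]\times\{1\le|x_2|\le2\}$ set
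$$f=\operatorname{sign}(x_1x_2),\qquad p^0=\operatorname{sign}(x_2)(a-|x_1|)e_1,$$
and extend both by zero. Let $S_+=[0,a]\times[1,2]$. Symmetrizing with respect to the two axes as in Lemma 2.3 gives
$$K^*\le4\int_{S_+}\min\{x_1,x_2\}\,dx<4\int_{S_+}x_1\,dx=D(p^0).$$

We obtain $\mathcal T_0$ from a grid triangulation with spacing $1/n$ by refining the region $|x_2|\ge1$ uniformly until $S$ is resolved. Then $p^0\in\mathcal A_\ell$. As long as only elements in this region are marked, Lemma 2.1 shows that the elements with an edge on the axis $A=\{x_2=0\}$ are those of the original grid. It suffices to show that $p_\ell=p^0$ on every such mesh, since then only elements in $S$ are marked.

On $[0,2]^2$ define $u$ by the formula in the previous proof, and extend it to be odd in both variables. Then $u=x_1\operatorname{sign}(x_2)$ on $S$. The function $u$ is 1-Lipschitz on both sides of $A$ and jumps by at most $2\delta$ across $A$. It vanishes outside the union $U_\delta$ of the closed discs with centres $w\in S$ and radii $|w_1|$.

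The compact set $U_0$, corresponding to $a=1$, meets $A$ only in $(\pm1,0)$. Hence every element with an edge on $A$ contains in its interior a closed disc that is disjoint from $U_\delta$ for all small $\delta$. Let $Z$ be the union of these discs. Equivalence of norms for polynomials yields
$$\int_A|q\cdot e_2|\,ds\le c_n\int_Z|q|\,dx\quad\text{for all }q\in V_\ell,$$
with $c_n$ independent of $\delta$ and $\ell$. For $p=p^0+q\in\mathcal A_\ell$ we integrate by parts on both sides of $A$ and find, with the piecewise gradient of $u$,
$$D(p)\ge(p,\nabla u)+\int_Z|q|\,dx\ge D(p^0)+(1-2\delta c_n)\int_Z|q|\,dx .$$

Choose $\delta$ so small that $2\delta c_n<1$. A minimizer then satisfies $D(p)=D(p^0)$ and $q=0$ on $Z$, and therefore $q\cdot e_2=0$ on $A$. It follows that $(p,\operatorname{sign}(x_2)e_1)=D(p^0)=D(p)$, so $p$ is horizontal. A horizontal divergence-free field with vanishing normal trace is zero, whence $p=p^0$. □

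## 4. Stagnation with regularization

### 4.1. Confinement of the flux

**Example 4.1** (Four strips). Let $\Omega=\Omega_R$, $0<\delta\le1/4$, $a=1/2+\delta$, $n\ge8$, and $n'\ge1$. Divide each of $[0,a]$ and $[a,1]$ into $n$ equal parts, and $[1,R]$ into $n'$ parts of length $H=(R-1)/n'$. These points and their negatives, used in both coordinates, define a grid triangulation $\mathcal T_0$.

Let $\beta=a/n$, and let $f$ be the odd function that equals $1/\beta$ on $[a-\beta,a]\times[1,R]$ and vanishes on the rest of $G$. Let $S$ be the union of the strip $[-a,a]\times[1,R]$ and its three rotated copies, and let $P=\Omega\setminus S$. On the upper strip set
$$e=e_1,\qquad F=\min\{1,(a-|x_1|)/\beta\},$$
and define $e$ and $F$ on the other strips by rotation. The field $p^0$ that equals $Fe$ on $S$ and zero on $P$ belongs to $\mathcal A_\ell$ for all $\ell$.

**Lemma 4.2** (Cost defects). *In Example 4.1 we have $D(p^0)\ge K^*+2\delta^3$ and $\max_{\mathcal K_z}K<K^*$.*

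*Proof.* By Lemma 2.3(i), $D(p^0)-K^*=8\int_Gf(x_1-\phi^*)\,dx$, with a nonnegative integrand. On the rectangle
$$W=[a-\min\{\beta,\delta/2\},a]\times[1,1+\delta/2]$$
we have $\phi^*=|x-z|\le1/2$ and $x_1\ge1/2+\delta/2$. Moreover $\int_Wf\,dx\ge\delta^2/2$, which gives the first estimate. The points of $W$ provide infinitely many directions, two of which lie in the same sector. Lemma 2.3(ii) gives the second estimate. □

The optimal flux saves cost by passing close to the corners of the hole. On an unrefined corner this saving is lost.

**Lemma 4.3** (Confinement). *There is a constant $c_0\in(0,1]$, depending only on $m$, with the following property. Suppose that in Example 4.1 all elements marked before step $\ell$ lie in $S$, and that*
$$\kappa:=\frac{8a}{8(1-a)+c_0H}<1 .$$
*Then $X_\ell\cap\mathcal K\subset\mathcal K_z$, and every $p=p^0+q\in\mathcal A_\ell$ satisfies*
$$\Big|\int_SF^s\,e\cdot q\,dx\Big|\le\kappa\int_P|q|\,dx\quad(0\le s\le1),\qquad D(p)\ge D(p^0).\tag{4.1}$$
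*With the convention $\kappa^{1/0}=0$, the minimizer satisfies*
$$\int_P|p_\ell|\,dx\le4R^2\kappa^{1/\varepsilon_\ell}.\tag{4.2}$$

*Proof.* By Lemma 2.1, the elements containing a corner $(\pm1,\pm1)$ are unrefined, and so are the cell $[1,1+H]^2$ and its images.

Since $q$ is divergence-free with vanishing normal trace, it has the same clockwise flux $\Gamma$ through every cross-section of the frame. The integral over $S$ in (4.1) is therefore bounded by $8a|\Gamma|$. The rectangle $[a,1]\times[1,R]$ and its seven images contribute at least $8(1-a)|\Gamma|$ to $\int_P|q|\,dx$.

In the square $C=[1,R]^2$ we use the rays starting from $z$ as cross-sections. Polar coordinates give
$$\frac\pi2|\Gamma|\le\int_C\frac{|q|}{|x-z|}\,dx\le\frac cH\int_C|q|\,dx .$$
The last step uses $|x-z|\ge H$ outside $[1,1+H]^2$ and an inverse estimate on the two triangles of this cell. Altogether $\int_P|q|\,dx\ge(8(1-a)+c_0H)|\Gamma|$, which proves the first estimate in (4.1). With $s=0$ it implies
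$$D(p)\ge\int_Se\cdot p\,dx+\int_P|q|\,dx\ge D(p^0)+(1-\kappa)\int_P|q|\,dx .$$
This proves the second estimate, and also (4.2) if $\varepsilon_\ell=0$.

For $\varepsilon=\varepsilon_\ell>0$ we test (2.4) with $q=p_\ell-p^0$. The monotonicity of $\xi\mapsto|\xi|^{\varepsilon-1}\xi$ yields
$$\int_P|q|^{1+\varepsilon}\,dx\le-\int_SF^\varepsilon e\cdot q\,dx\le\kappa\int_P|q|\,dx .$$
By Jensen's inequality, the mean value $\mu$ of $|q|$ over $P$ satisfies $\mu^{1+\varepsilon}\le\kappa\mu$. Since $|P|\le4R^2$, we obtain (4.2). □

**Theorem 4.4** (Stagnation of both costs). *In each of the following cases the parameters in Example 4.1 can be chosen so that Algorithm 2.2 yields*
$$\sup_\ell K(\phi_\ell)<K^*<\inf_\ell D(p_\ell).\tag{4.3}$$

*(i) The sequence $\varepsilon(N)\log N$ is bounded.*

*(ii) We have $\varepsilon(N)=\mathcal O(N^{-\alpha})$ for some $\alpha>1/2$. In this case we may take $R=4$ and any sufficiently large $n$, with all grid spacings between $1/(4n)$ and $3/(4n)$.*

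*Proof.* Assume that $\kappa<1$ and
$$8R^2N\kappa^{1/\varepsilon(N)}<\gamma\delta^3\quad\text{for all }N\ge N_0.\tag{4.4}$$
Suppose that only elements in $S$ have been marked before step $\ell$. Lemmas 4.2 and 4.3 give $\eta_\ell\ge2\delta^3$, so that $t_\ell\ge\gamma\delta^3/N_\ell$ by (2.2). An element $T\subset\overline P$ satisfies
$$\eta_\ell(T)\le2\int_P|p_\ell|\,dx\le8R^2\kappa^{1/\varepsilon_\ell}<t_\ell$$
and is not marked. By induction, only elements in $S$ are ever marked, and the two lemmas imply (4.3). It remains to arrange (4.4).

(i) Let $\varepsilon(N)\log N\le A$ with $A>0$. Take $\delta=1/4$ and $n'=1$, and choose $R$ so large that $\kappa\le e^{-2A}$. Then $\kappa^{1/\varepsilon(N)}\le N^{-2}$. Since $N_0\ge n$ and $\kappa$ does not depend on $n$, (4.4) holds for large $n$.

(ii) Take $R=4$, $n'=6n$, and $\delta=c_0/(64n)$. Then $H=1/(2n)$ and $\kappa\le1-c_0/(20n)$. For $N\ge N_0\ge n^2$ we have
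$$\kappa^{1/\varepsilon(N)}\le\exp(-cN^{\alpha-1/2}),\qquad\delta^3\ge cN^{-3/2},$$
with $c>0$ independent of $n$. Hence (4.4) holds for large $n$. □

Case (ii) includes the rule $\varepsilon(N)=1/N$ used for $d=2$ in [5].

### 4.2. Quadrature and inexact solution

The implementation in [5] has $m=1$ and uses the elementwise nodal interpolation operator $\widehat{\mathcal I}$. Divergence-free fields in $V_\ell$ are elementwise affine for $m=1$, cf. [5, (2.2)], so in Example 4.1 the same is true for all $p\in\mathcal A_\ell$. The functional and the indicators of [5, Sect. 4.2 and Rem. 6.3] then read
$$\widehat D_\varepsilon(p)=\frac1{1+\varepsilon}\int_\Omega\widehat{\mathcal I}|p|^{1+\varepsilon}\,dx,\qquad\widehat\eta_\ell(T)=\int_T\widehat{\mathcal I}|p_\ell|-p_\ell\cdot\nabla\phi_\ell\,dx\ge\eta_\ell(T).$$

**Proposition 4.5** (Mass lumping). *Let $m=1$, $\varepsilon(N)\le1/N$, and $\tau=\gamma/2048$. Modify Algorithm 2.2 by marking with $\widehat\eta_\ell$ and by accepting any $\phi_\ell\in X_\ell\cap\mathcal K$ and any $p_\ell\in\mathcal A_\ell$ with*
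$$\widehat D_{\varepsilon_\ell}(p_\ell)\le\min_{\mathcal A_\ell}\widehat D_{\varepsilon_\ell}+\tau/N_\ell .$$
*Then (4.3) holds for suitable parameters in Example 4.1.*

*Proof.* Take $\delta=1/4$, $n'=1$, and $R$ so large that $\kappa\le1/8$. We repeat the induction of Theorem 4.4, in which now $t_\ell\ge\gamma/(64N_\ell)$. Write $N=N_\ell$, $\varepsilon=\varepsilon_\ell$, $r=1+\varepsilon$, $q=p_\ell-p^0$, and $B=\operatorname{supp}f$, so that $|B|\le8R/n$. On the elements in $S$ we have
$$\tfrac1r|p_\ell|^r\ge e\cdot p_\ell-\tfrac\varepsilon r,\qquad\tfrac1r|p^0|^r\le e\cdot p^0-\tfrac\varepsilon r+\varepsilon\chi_B,$$
by Young's inequality and because $F=1$ on $S\setminus B$. The right-hand sides are elementwise affine, so these inequalities are preserved by $\widehat{\mathcal I}$.

Let $\mu=\int_P\widehat{\mathcal I}|q|\,dx\ge\int_P|q|\,dx$. Jensen's inequality, comparison with $p^0$, and (4.1) give
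$$\frac\mu r\Big(\frac\mu{|P|}\Big)^\varepsilon\le\frac1r\int_P\widehat{\mathcal I}|q|^r\,dx\le\frac\mu8+\frac{|B|+\tau}N .$$
Either $\mu\le|P|2^{-N}$, or the left-hand side is at least $\mu/4$. For $T\subset\overline P$ we conclude that
$$\widehat\eta_\ell(T)\le2\mu\le\max\Big\{8R^22^{-N},\ \frac{128R/n+\gamma/128}N\Big\}.$$
For large $n$ this is less than $\gamma/(64N)$, so $T$ is not marked. □

**Remark 4.6.** The proposition allows for an error in the discrete energy. We do not analyze the residual-based stopping criterion of the splitting methods in [5].

## 5. Convergence for slowly decaying regularization

In this section $d\in\{2,3\}$, and $\Omega$, $\mathcal T_0$, and $f$ are arbitrary. We assume (1.2), so that $\varepsilon_\ell>0$ for all $\ell$, and we assume that the algorithm does not stop. Constants may depend on $\Omega$, $\mathcal T_0$, $f$, $k$, and $m$.

### 5.1. Decay of the marking threshold

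The function
$$\Psi_\varepsilon(\xi)=\frac{|\xi|^{1+\varepsilon}+\varepsilon}{1+\varepsilon}$$
is nondecreasing in $\varepsilon$, and $\Psi_0(\xi)=|\xi|$. The flux $p_\ell$ minimizes $\int_\Omega\Psi_{\varepsilon_\ell}(p)\,dx$ in $\mathcal A_\ell$. We denote the minimal value by $E_\ell$. By (V2) we have $D(p_\ell)\le E_\ell\le c$.

**Lemma 5.1** (Stability). *For $i\le j$ we have*
$$E_j\le E_i+c\|f_i-f_j\|,\qquad\varepsilon_j\|p_i-p_j\|_1^2\le c\big(|E_i-E_j|+\|f_i-f_j\|\big).$$

*Proof.* By (V2) there is $\tilde p\in\mathcal A_j$ with $\|\tilde p-p_i\|\le c\|f_i-f_j\|$. Let $\varepsilon=\varepsilon_j\le\varepsilon_i$. The field $p_i$ is bounded in $L^{1+\varepsilon}(\Omega)$, and hence so is $\tilde p$. Convexity and Hölder's inequality give
$$\int_\Omega\Psi_\varepsilon(\tilde p)\,dx\le\int_\Omega\Psi_\varepsilon(p_i)\,dx+\|\tilde p\|_{1+\varepsilon}^\varepsilon\|\tilde p-p_i\|_{1+\varepsilon}\le E_i+c\|f_i-f_j\| .$$
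This implies the first estimate. The Hessian of $\Psi_\varepsilon$ at $\xi\ne0$ is bounded from below by $\varepsilon|\xi|^{\varepsilon-1}\ge\varepsilon/(1+|\xi|)$. With (2.4) and the Cauchy–Schwarz inequality we obtain
$$\int_\Omega\Psi_\varepsilon(\tilde p)\,dx-E_j\ge\frac\varepsilon2\int_\Omega\frac{|\tilde p-p_j|^2}{1+|\tilde p|+|p_j|}\,dx\ge c\,\varepsilon\|\tilde p-p_j\|_1^2 .$$
The second estimate follows from the triangle inequality. □

We now show that the mesh cannot grow much unless the threshold $t_\ell$ becomes small.

**Proposition 5.2** (Threshold estimate). *With $t=\min\{1,t_0,\dots,t_L\}$ we have*
$$N_L\le c\,\varepsilon_L^{-4}\,t^{-8}.\tag{5.1}$$
*Consequently, $t_\ell^{\varepsilon_\ell}\to0$ along a subsequence.*

*Proof.* Let $\varepsilon=\varepsilon_L$ and $\tau=c_1\varepsilon t^2$ with a small constant $c_1\in(0,1]$. Partition $\{0,\dots,L\}$ into at most $c\tau^{-3}$ classes, within each of which $E_j$ varies by at most $\tau$ and $\|f_j\|^2$ by at most $\tau^2$.

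Let $i$ be the smallest index of a class and $j$ any index in it. Since the projections are nested, $\|f_i-f_j\|^2=\|f_j\|^2-\|f_i\|^2\le\tau^2$. Lemma 5.1 then gives $\|p_i-p_j\|_1\le c\sqrt{c_1}\,t$. With $g=2|p_i|+2d_\Omega|f-f_i|$, every $T\in\mathcal M_j$ satisfies
$$t\le\eta_j(T)\le\int_Tg\,dx+c\sqrt{c_1}\,t .$$
We fix $c_1$ so that this implies $\int_Tg\,dx\ge t/2$.

Since $\|g\|_{1+\varepsilon}\le c$, Hölder's inequality yields $t\le c|T|^{\varepsilon/(1+\varepsilon)}$. Each bisection halves the volume, so $T$ arises from $\mathcal T_0$ by at most $c\varepsilon^{-1}\log(c/t)\le c/(\varepsilon t)$ bisections. Elements of the same generation have disjoint interiors, and at most $c/t$ of them satisfy $\int_Tg\,dx\ge t/2$. No element is marked twice. Hence at most $c\varepsilon^{-1}t^{-2}$ elements are marked in the steps of one class. Summing over the classes and using (2.1) proves (5.1).

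Taking logarithms gives $8\varepsilon_L\log(1/t)\ge\varepsilon_L\log N_L-c$. If $t=t_j$ with $j\le L$, then $\varepsilon_j\ge\varepsilon_L$. By (2.5), the numbers $\varepsilon_j\log(1/t_j)$ are therefore unbounded from above. □

### 5.2. Feasible approximation on locally refined meshes

As in [11], let $\mathcal T^+$ be the set of elements that belong to $\mathcal T_\ell$ for all large $\ell$. Let $h'_\ell$ be the largest diameter of an element of $\mathcal T_\ell\setminus\mathcal T^+$. Only finitely many descendants of $\mathcal T_0$ exceed a given diameter, so $h'_\ell\to0$.

Density results for discrete gradient constraints are known when the maximal mesh size vanishes, cf. [10]. Here the mesh may remain coarse on an arbitrary set $\mathcal T^+$. We deal with this by averaging over separated scales.

**Lemma 5.3** (Feasible approximation). *If $u\in\mathcal K$ is affine on every $T\in\mathcal T^+$, then there are functions $v_\ell\in X_\ell\cap\mathcal K$ that converge uniformly to $u$.*

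*Proof.* First, $u$ is a uniform limit of functions in $\mathcal K\cap C^\infty(\overline\Omega)$. To see this, translate $u$ by a distance $s$ in each chart of a finite cover of $\overline\Omega$ and mollify at a smaller scale. A fixed partition of unity combines the results into a function within distance $cs$ of $u$ whose gradient is bounded by $1+cs$. Then divide by $1+cs$.

Fix $J\in\mathbb N$ and set $r_0=d_\Omega$. For $j=1,\dots,J$ choose successively $u_j\in\mathcal K\cap C^\infty(\overline\Omega)$ and $0<r_j<r_{j-1}$ such that
$$\|u-u_j\|_\infty\le r_{j-1}/J,\qquad r_j\|D^2u_j\|_\infty\le1/J .$$
Let $\mathcal I_\ell$ denote affine nodal interpolation on $\mathcal T_\ell$. We always have $|\nabla\mathcal I_\ell u_j|\le c$. The sharper bound $|\nabla\mathcal I_\ell u_j|\le1+c/J$ holds on $T$ in two cases:

- If $h_T\le r_j$, it follows from the interpolation estimate for $u_j$.
- If $T\in\mathcal T^+$ and $h_T>r_{j-1}$, it follows from $\mathcal I_\ell u=u$ on $T$ and an inverse estimate for $\mathcal I_\ell(u_j-u)$.

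Let $\ell$ be so large that $h'_\ell\le r_J$. On a given element the sharper bound can then fail only if $r_j<h_T\le r_{j-1}$, which happens for at most one $j$. Thus $v=J^{-1}\sum_j\mathcal I_\ell u_j$ satisfies
$$|\nabla v|\le1+c/J,\qquad\|v-u\|_\infty\le c/J+ch'_\ell .$$
Divide $v$ by $1+c/J$, and let $J\to\infty$ sufficiently slowly as $\ell\to\infty$. □

### 5.3. Vanishing gap

**Theorem 5.4** (Convergence). *Let $d\in\{2,3\}$ and assume (1.2). Then Algorithm 2.2 converges for every domain, every initial triangulation, and every $f\in L^2(\Omega)$ with vanishing mean.*

*Proof.* In Steps 1 to 3 we work along a subsequence with $t_\ell^{\varepsilon_\ell}\to0$, for which in particular $t_\ell\to0$. An element $T\in\mathcal T^+$ is never marked, so (2.2) gives
$$\eta_\ell(T)\le t_\ell\quad\text{for all large }\ell.\tag{5.2}$$

*Step 1: Limits of the data and of $\lambda_\ell$.* On $T\in\mathcal T^+$ the function $f_\ell$ is eventually independent of $\ell$, and (5.2) shows that it equals $f$. Together with $h'_\ell\to0$ this implies $f_\ell\to f$ in $L^2(\Omega)$. The convergence holds for the whole sequence because $\|f-f_\ell\|$ is nonincreasing.

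For $2\le s\le1/\varepsilon_\ell$, Hölder's inequality gives $\|\lambda_\ell\|_s\le|\Omega|^{1/s-\varepsilon_\ell}D(p_\ell)^{\varepsilon_\ell}$. A further subsequence thus converges weakly in $L^2(\Omega)$ to a field $\lambda$ with $\|\lambda\|_s\le|\Omega|^{1/s}$ for all $s\ge2$. Hence $|\lambda|\le1$.

*Step 2: The field $\lambda$ is constant on every $T\in\mathcal T^+$.* Let $s_\ell=\max_T|p_\ell|$. These numbers are bounded, since $p_\ell|_T$ is a polynomial of fixed degree and $D(p_\ell)\le c$. We may pass to a further subsequence, which does not change $\lambda$, and assume that $s_\ell^{\varepsilon_\ell}\to\alpha\in[0,1]$. If $\alpha=0$, then $\lambda=0$ on $T$.

If $\alpha>0$, then $(t_\ell/s_\ell)^{\varepsilon_\ell}\to0$, and therefore $t_\ell/s_\ell\to0$. We may assume that $p_\ell/s_\ell\to w$ and $\nabla\phi_\ell\to\xi$ uniformly on $T$, with polynomial fields $w\not\equiv0$ and $|\xi|\le1$. Dividing (5.2) by $s_\ell$ gives
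$$\int_T|w|-w\cdot\xi\,dx=0 .$$
Since $w\ne0$ almost everywhere, we have $\xi=w/|w|$ almost everywhere. A polynomial field of constant length is constant, so $\xi$ is constant. Finally,
$$\lambda_\ell=s_\ell^{\varepsilon_\ell}\,|p_\ell/s_\ell|^{\varepsilon_\ell}\,\frac{p_\ell}{|p_\ell|}\to\alpha\xi$$
boundedly and almost everywhere on $T$.

*Step 3: The field $\lambda$ is a gradient.* Let $q\in C_c^\infty(\Omega;\mathbb R^d)$ be divergence-free. By (V3) and $h'_\ell\to0$, the errors $I_\ell q-q$ converge uniformly to a field $\zeta$ that has vanishing mean on each $T\in\mathcal T^+$ and is zero elsewhere. Step 2 gives $(\lambda,\zeta)=0$, and (2.4) yields
$$0=\lim\,(\lambda_\ell,I_\ell q)=(\lambda,q).$$
By de Rham's theorem, $\lambda=\nabla u$ for a function $u\in\mathcal K$. This function is affine on every $T\in\mathcal T^+$.

For fixed $i$ and $\ell\ge i$, choose $\tilde p\in\mathcal A_\ell$ with $\|\tilde p-p_i\|\le c\|f_\ell-f_i\|$. By (2.4),
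$$E_\ell-\varepsilon_\ell|\Omega|\le(\lambda_\ell,p_\ell)=(\lambda_\ell,\tilde p)\le(\lambda_\ell,p_i)+c\|f_\ell-f_i\| .$$
We have $(\lambda_\ell,p_i)\to(\nabla u,p_i)=(f_i,u)$. Letting first $\ell\to\infty$ and then $i\to\infty$ shows that $\limsup E_\ell\le K(u)$ along the subsequence.

*Step 4: Conclusion.* The first estimate of Lemma 5.1 extends this bound to the whole sequence, so that $\limsup D(p_\ell)\le K(u)$. With the functions $v_\ell$ of Lemma 5.3, the optimality of $\phi_\ell$ gives
$$(f_\ell,\phi_\ell)\ge(f_\ell,v_\ell)-\tfrac{\varepsilon_\ell}2|\Omega|\to K(u).$$
By (2.3) we conclude that $\eta_\ell\to0$. □

**Remark 5.5.**

(i) The threshold (1.2) concerns the dual regularization. Theorem 5.4 only uses that the primal parameter tends to zero, and the examples only use that $\phi_\ell$ is feasible.

(ii) Suppose that an element of maximal diameter is also marked in every step. Then $\mathcal T^+$ is empty, and Steps 1, 3, and 4 prove convergence for every positive rule. Stagnation is thus caused by marking according to the gap alone.

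## 6. A logarithmic lower bound

It remains to quantify the error caused by a slowly decaying regularization.

**Proposition 6.1** (Regularization error). *There are a grid triangulation of $\Omega=(0,1)^2$, an elementwise constant density $f$, and a constant $c>0$ such that, for every regularization rule and every step of Algorithm 2.2,*
$$\eta_\ell\ge D(p_\ell)-K^*\ge c\,\varepsilon_\ell^2 .$$

*Proof.* Use the spacing $1/8$. Let $\varphi$ and $\psi$ be the nodal basis functions of $\mathcal T_0$ associated with $(\frac12,\frac12)$ and $(\frac12,\frac38)$, and set
$$\sigma=\min\{x_1,1-x_1\}+\varphi,\qquad p=\sigma e_1,\qquad f=-\partial_1\sigma .$$
Then $p\in\mathcal A_\ell$, the potential $x_1$ is optimal, and $K^*=D(p)$. On the supports of $\varphi$ and $\psi$ we have $3/8\le\sigma\le3/2$. We may assume that $\varepsilon=\varepsilon_\ell>0$. All constants below are independent of $\varepsilon$ and $\ell$.

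By (1.1), the error $\rho=D(p_\ell)-K^*$ equals $\int_\Omega|p_\ell|-p_\ell\cdot e_1\,dx$. Since $\xi_2^2\le2|\xi|(|\xi|-\xi_1)$ for all $\xi\in\mathbb R^2$ and $D(p_\ell)\le c$, we have $\|p_\ell\cdot e_2\|_1\le c\sqrt\rho$.

The Lipschitz function $v(x)=\int_0^{x_1}\sigma(s,x_2)^\varepsilon\,ds$ satisfies $\partial_1v=\sigma^\varepsilon$ and $|\partial_2v|\le c\varepsilon$. Convexity and $(\nabla v,p_\ell-p)=0$ give
$$D_\varepsilon(p_\ell)-D_\varepsilon(p)\ge(\sigma^\varepsilon e_1,p_\ell-p)=-(\partial_2v,p_\ell\cdot e_2)\ge-c\,\varepsilon\sqrt\rho.\tag{6.1}$$

For an upper bound we use the divergence-free field $q=(\partial_2\psi,-\partial_1\psi)\in V_\ell$. On the support of $\psi$, the derivative $\partial_2\varphi$ equals $8$ on the two triangles containing both nodes and vanishes on the others. Therefore
$$(\sigma^\varepsilon e_1,q)=-\varepsilon\int_\Omega\sigma^{\varepsilon-1}\,\psi\,\partial_2\varphi\,dx\le-c_1\varepsilon$$
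with $c_1>0$. The Hessian of $\Psi_\varepsilon$ is uniformly bounded on $\{|\xi|\ge1/4\}$. For $0\le s\le s_0$, with a fixed $s_0>0$, we thus have
$$D_\varepsilon(p_\ell)\le D_\varepsilon(p+sq)\le D_\varepsilon(p)-c_1\varepsilon s+c_2s^2 .$$
Choosing $s$ as a small multiple of $\varepsilon$ gives $D_\varepsilon(p_\ell)-D_\varepsilon(p)\le-c_3\varepsilon^2$ with $c_3>0$. Comparison with (6.1) proves $\sqrt\rho\ge c\varepsilon$. □

**Theorem 6.2** (Characterization). *Let $d=2$. Fix degrees $k,m\ge1$, a marking strategy satisfying (2.2), and a regularization rule.*

*(i) Algorithm 2.2 converges for all domains, initial triangulations, and densities $f\in L^2(\Omega)$ with vanishing mean if and only if $\varepsilon(N)\log N$ is unbounded.*

*(ii) There are a domain, an initial triangulation, and an elementwise constant density for which the algorithm does not stop and*
$$\limsup_{\ell\to\infty}\ (\log N_\ell)^2\,\big(D(p_\ell)-K^*\big)=\infty .$$
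*In particular, $\eta_\ell$ is not of order $(\log N_\ell)^{-2}$.*

*Proof.* Part (i) combines Theorems 4.4(i) and 5.4. If $\varepsilon(N)\log N$ is bounded, then (ii) follows from (4.3). Otherwise the rule is positive, so the algorithm does not stop for the data of Proposition 6.1. That proposition and (2.5) then imply (ii). □
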